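\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,booktabs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\def\K{{\bm K}}\def\I{{\bm I}}\def\Z{{\bm Z}}\def\D{{\bm D}}
\def\A{{\bm A}}\def\bP{{\bm P}}\def\bS{{\bm S}}\def\bO{{\bm O}}
\def\E{\mathbb{E}}\def\RR{\mathbb{R}}\def\Sph{\mathbb{S}}
\def\cH{\mathcal{H}}\def\ii{\mathrm{i}}\def\one{\mathbf{1}}
\def\trace{\mathrm{Tr}}

\title{Tight Limits on Zonal Random Features for Kernel Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each random Gegenbauer feature of Han, Zandieh and Avron reads its input only through the norm and one inner product. We determine how many directions \emph{any} data-oblivious feature map of this form needs, allowing arbitrary vector-valued nonlinearities, biased estimators and dependent directions. For spectral approximation of the Gaussian kernel on $n$ points in $\RR^d$, with regularization $\lambda\ge1$ and polylogarithmic statistical dimension, the answer is
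\[
\Big(1+\frac{2\log(n/\lambda)}{d}\Big)^{(1+o(1))\,d/2}
\]
as $d$ and $n/\lambda$ grow at any relative rate. In low dimension this is the square root of the Gegenbauer bound. In high dimension it is $(n/\lambda)^{1-o(1)}$, so no nonlinearity improves on the exponent of plain Fourier features. We also prove a lower bound for arbitrary functions of $k$-dimensional linear sketches. It shows that the cost cannot be avoided by first reducing the dimension and then running a low-dimensional zonal method on each sketch.
\end{abstract}

\section{Introduction}

Random features~\cite{RR07} replace a kernel matrix $\K\in\RR^{n\times n}$ by $\Z^\top\Z$, where the columns of $\Z$ are the images of the data under a map drawn without looking at the data. The guarantee that transfers to kernel ridge regression~\cite{AKM17} is the \emph{$(\varepsilon,\lambda)$-spectral approximation}
\begin{equation}\label{eq:spec}
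\frac{\K+\lambda\I}{1+\varepsilon}\preceq\Z^\top\Z+\lambda\I\preceq\frac{\K+\lambda\I}{1-\varepsilon}.
\end{equation}
Ideally its cost would be governed by the statistical dimension $s_\lambda=\trace(\K(\K+\lambda\I)^{-1})$.

Write $L=\log(n/\lambda)$. Han, Zandieh and Avron~\cite{HZA22} achieve \eqref{eq:spec} for the Gaussian kernel, on data of radius $r$, with about $((2L)^d+(1.93r)^{2d})/(d-1)!$ random Gegenbauer features. This is $(n/\lambda)^{o(1)}$ when $d=o(L)$ and $r=O(\sqrt L)$. They leave high-dimensional inputs open, and suggest combining their features with a Johnson--Lindenstrauss (JL) transform.

Their features have the form $f(\inner{w,x},\norm x)$, with a vector-valued $f$ and a random direction $w$. We call such features \emph{zonal}. This form leaves much freedom: one may change the nonlinearity, the radial factors, the number of coordinates per direction, or the joint law of the directions. We ask how much all of this freedom can gain. The answer is expressed by the function
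\[
H_d(t)=\frac d2\log\Big(1+\frac{2t}{d}\Big).
\]

\subsection{Overview of Our Contributions}
\begin{itemize}
\item We prove a lower bound on the number of directions of every oblivious zonal map, for a general class of dot-product kernels (Theorem~\ref{thm:main}). For the degree-$q$ polynomial kernel and $d\gg q$, it gives $e^{(1-o(1))q}$ (Corollary~\ref{cor:poly}).
\item For the Gaussian kernel the lower bound is $e^{(1-o(1))H_d(L)}$. The hard datasets lie on a few circles of radius $O(\sqrt L)$ and have $s_\lambda=O(L)$ (Theorem~\ref{thm:gauss}).
\item We match this exponent in every growing dimension, with no assumption on the radius (Theorems~\ref{thm:upper} and~\ref{thm:sharp}). The main step shows, by the entropy power inequality, that the ridge leverage density is nearly constant where its mass lies.
\item We prove that a map built from arbitrary functions of $k$-dimensional linear sketches needs about $e^{H_d(L)-H_k(L)}$ sketches (Theorem~\ref{thm:sketch}). A zonal method in dimension $k$ costs about $e^{H_k(L)}$ directions, so the total cost of the two stages does not improve for any $k$ (Corollary~\ref{cor:jl}).
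\end{itemize}

\subsection{Related Work}
The closest lower bound is that of Avron et al.~\cite{AKM17}: classical Fourier features need $\Omega(n/\lambda)$ samples, already for $d=1$. It concerns one sampling distribution, and the same paper circumvents it in low dimension by changing that distribution. Ahle et al.~\cite{AKK20} prove lower bounds exponential in the degree for particular tensor sketches. Lower bounds for approximating functions by random features~\cite{YS19,Hsu25} limit the dimension of the feature space, and the largest possible $s_\lambda$ on a cube is determined in~\cite{JAT26}. Dimension counting does not give our results, since our datasets have small $s_\lambda$ and a single direction may carry infinitely many coordinates.

On the algorithmic side, Erd\'elyi, Musco and Musco~\cite{EMM20} obtain $\mathrm{poly}(s_\lambda)$ Fourier features for $d=1$ with no dependence on the radius, and expect an exponential dependence on $d$ in general. Our upper bound identifies that dependence. Like their work, it exploits the translation invariance of exponential sums. The recursive sketch of~\cite{AKK20} has cost polynomial in $r$, $L$ and $s_\lambda$. It is not zonal, since it repeatedly multiplies and mixes projections, and our results separate it from all zonal maps.

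Lemma~\ref{lem:naz} adapts Nazarov's argument for the Gaussian surface area of polytopes~\cite{Naz03}; see~\cite{CCK17} for an exposition. The entropy argument is a quantitative use of the Kac--Bernstein principle, that independence of a sum and a difference characterizes Gaussians.

\section{Preliminaries}

\paragraph{Notations.}
Logarithms are natural, $N=n/\lambda\ge1$ and $L=\log N$. The Gaussian kernel is $e^{-\norm{x-y}^2/2}$, and $\gamma$ is the standard Gaussian density on $\RR^d$. The function $H_d(t)$ increases in $d$ and $t$, and is concave and $1$-Lipschitz in $t\ge0$. It satisfies $t-t^2/d\le H_d(t)\le t$ and, for $d\ge3$,
\begin{equation}\label{eq:H}
H_{d-2}(t)\ge(1-2/d)H_d(t)\ge H_d(t)-\log(1+2t).
\end{equation}

\subsection{Oblivious Feature Maps}
\begin{defn}[Zonal and sketched maps]
Let $f_1,\dots,f_m$ be Borel functions with values in a separable real Hilbert space $\cH$. A \emph{zonal map with $m$ directions} and a \emph{$k$-sketched map with $m$ sketches} are maps $z:\RR^d\to\cH^m$ of the respective forms
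\[
z(x)=\big(f_j(\inner{w_j,x},\norm x)\big)_{j\in[m]},\quad w_j\in\Sph^{d-1},
\qquad\text{and}\qquad
z(x)=\big(f_j(\bS_jx)\big)_{j\in[m]},\quad\bS_j\in\RR^{k\times d}.
\]
\end{defn}
Zonal maps include Gegenbauer features of any order, Fourier features with any frequencies and weights, quadrature features~\cite{CLM26}, and sliced approximations~\cite{Her24} with positive definite slices. We write $\Z^\top\Z$ for the Gram matrix of $z(x_1),\dots,z(x_n)$.

\begin{defn}[Oblivious maps]
A map \emph{succeeds} on a dataset if \eqref{eq:spec} holds with $\varepsilon=1/2$. A random map, jointly measurable in its seed and its input, is \emph{$(r,s)$-oblivious} if it succeeds with probability at least $1/2$ on each fixed dataset of $n$ points with norms at most $r$ and $s_\lambda\le s$. Points may repeat. The law of the map may depend on the kernel and on $n,\lambda,d,r,s$.
\end{defn}

\subsection{Random Projections and Entropy}
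If $u$ is uniform on $\Sph^{d-1}$ and $\bP$ is an orthogonal projection of rank $k<d$, then $y=\norm{\bP u}^2$ has the law $\mathrm{Beta}(\frac k2,\frac{d-k}2)$. By~\cite[Lemma 2.2]{DG03}, for $k/d<t<1$,
\begin{equation}\label{eq:DG}
\Pr[y\ge t]\le\Big(\frac{dt}{k}\Big)^{k/2}\Big(\frac{d(1-t)}{d-k}\Big)^{(d-k)/2}.
\end{equation}
Let $h$ denote differential entropy. The entropy power inequality~\cite[Theorem 17.7.3]{CT06} states that independent random vectors $X,Y\in\RR^d$ with densities and finite entropies satisfy
\begin{equation}\label{eq:epi}
e^{2h(X+Y)/d}\ge e^{2h(X)/d}+e^{2h(Y)/d}.
\end{equation}

\section{Lower Bound for Zonal Features}

We place the data on a random great circle. The norm is then constant, and block $j$ sees $\sqrt{y_j}\cos(\theta-\theta_j)$, where $y_j$ is the squared length of the projection of $w_j$ on the plane of the circle.

\subsection{Zonal Features on a Great Circle}
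The first lemma says that, whatever the nonlinearity, Fourier coefficients that decay quickly in the frequency force quick growth in $y_j$.

\begin{lemma}[Decay forces growth]\label{lem:id}
Let $f:[-1,1]\to\cH$ be bounded and Borel, and put $a_\ell(y)=\frac1{2\pi}\int_0^{2\pi}f(\sqrt y\cos\theta)\cos(\ell\theta)\,d\theta$. For every $\ell\ge1$ and $y\in[0,1]$,
\[
\frac y\ell\norm{a_{\ell-1}(y)-a_{\ell+1}(y)}^2=\int_0^y\big(\norm{a_{\ell-1}(t)}^2-\norm{a_{\ell+1}(t)}^2\big)\,dt .
\]
\end{lemma}

The second lemma limits the growth of a sum that is usually small. It makes no assumption on the directions.

\begin{lemma}[Growth bound on a random plane]\label{lem:naz}
Let $d\ge3$, let $U$ be a uniformly random two-dimensional subspace of $\RR^d$, and put $y_j=\norm{\bP_Uw_j}^2$ for fixed unit vectors $w_j$. Let $F_j(y)=\int_0^yF_j'$ with $F_j'\ge0$ bounded and Borel, and let $F=\sum_jF_j(y_j)$. Then
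\[
\E\Big[e^{-F}\sum_j(1-y_j)F_j'(y_j)\Big]\le\frac{d-2}2\,\E\big[1-e^{-F}\big].
\]
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:lem}.

\subsection{Main Theorem}
Let $\kappa$ be an entire function with nonnegative Taylor coefficients and $\kappa(1)=1$, and put $\psi(\beta)=\log\kappa(\cosh\beta)$.

\begin{theorem}[Lower bound for zonal maps]\label{thm:main}
For every $\eta\in(0,1/20)$ there is $C=C(\eta)$ with the following property. Let $d\ge3$, $\lambda\ge1$ and $N\ge C$. Suppose that $\beta>0$ and $\mu=\psi'(\beta)$ satisfy
\begin{equation}\label{eq:hyp}
\mu^2\ge C(1+\psi''(\beta)),\qquad\mu\,e^{(1+\eta)\beta\mu-\psi(\beta)}\le N/L^2.
\end{equation}
Suppose that a random zonal map with $m$ directions succeeds for the kernel $\kappa(\inner{x,y})$, with probability at least $1/2$, on each dataset of $n$ points in $\Sph^{d-1}$ with $s_\lambda\le C(\mu+L/\beta)$. Then
\[
m\ge C^{-1}\min\Big\{N,\ \exp H_{d-2}\big((1-3\eta)\,\mu\tanh(\beta/2)\big)\Big\}.
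\]
\end{theorem}

{\it Proof Sketch.}
On most circles, \eqref{eq:spec} makes the Fourier energies of the features comparable to those of the kernel. We sum Lemma~\ref{lem:id} over frequencies $\ell\approx\mu$ with weights $e^{\beta\ell}$. This gives increasing functions $G_j$ for which $\sum_jG_j'(y_j)$ is at least about $\Lambda\sum_jG_j(y_j)/y_j$, where $\Lambda=\mu\tanh(\beta/2)$. By Lemma~\ref{lem:naz}, this is possible only if some $y_j/(1-y_j)$ reaches about $2\Lambda/(d-2)$. Each direction does so with probability $e^{-H_{d-2}(\Lambda)}$. Appendix~\ref{app:main} has the complete proof.

\section{Application to Popular Kernels}
The lower bounds of this section are derived from Theorem~\ref{thm:main} in Appendix~\ref{app:apps}.

\subsection{Polynomial Kernel}
\begin{corollary}\label{cor:poly}
For every $\eta\in(0,1)$ there is $C$ such that, if $d\ge3$, $q\ge C$, $\lambda\ge1$ and $N\ge3^q$, then every $(1,CL)$-oblivious zonal map for $\inner{x,y}^q$ has at least $C^{-1}\exp H_{d-2}((1-\eta)q)$ directions.
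\end{corollary}

\subsection{Gaussian Kernel}
\begin{theorem}[Lower bound]\label{thm:gauss}
For every $\eta\in(0,1)$ there is $C$ such that, if $d\ge3$, $\lambda\ge1$ and $N\ge C$, then every $(C\sqrt L,CL)$-oblivious zonal map for the Gaussian kernel has
\[
m\ge\frac1C\Big(1+\frac{2(1-\eta)L}{d-2}\Big)^{(d-2)/2}.
\]
For each fixed $r>0$, every $(r,CL)$-oblivious zonal map satisfies this bound with $L/\log L$ in place of $L$, where $C$ now also depends on $r$.
\end{theorem}

For the upper bound, draw $w_1,\dots,w_m$ independently and uniformly from the centered ball of radius $R$. Let $V$ be its volume, and use the importance-weighted Fourier features (as in~\cite{AKM17})
\begin{equation}\label{eq:ball}
z(x)=\Big(\sqrt{V\gamma(w_j)/m}\,\big(\cos\inner{w_j,x},\ \sin\inner{w_j,x}\big)\Big)_{j\in[m]}.
\end{equation}
This map is both zonal and $1$-sketched.

\begin{theorem}[Upper bound]\label{thm:upper}
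Let $\varepsilon,\delta\in(0,1)$ and $s\ge1$. Put $J=\log\frac{24(s+1)^2}{\varepsilon\delta}$, $\Delta=\sqrt{2dJ}+2J$ and $R^2=d+2L+2\Delta$. If
\[
m\ge\exp\big(H_d(L)+3\sqrt{dJ}+6J\big),
\]
then on each dataset with $s_\lambda\le s$, of any radius, the map \eqref{eq:ball} satisfies \eqref{eq:spec} for the Gaussian kernel with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[Optimal number of directions]\label{thm:sharp}
Let $m^\star$ be the least number of directions of an $(r,s)$-oblivious zonal map for the Gaussian kernel, where $\lambda\ge1$ and $r=\infty$ is allowed. If $d$, $N$, $r/\sqrt L$ and $s/L$ tend to infinity and $\log s=o(H_d(L))$, then
\[
\log m^\star=(1+o(1))\,H_d(L).
\]
The condition $\log s=o(H_d(L))$ holds whenever $s=L^{O(1)}$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:upper}. Table~\ref{tab} compares the result with earlier bounds.

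\begin{table}[h]
\centering
\caption{Logarithm of the number of directions for the Gaussian kernel, up to a factor $1+o(1)$, when $d\to\infty$ and $s_\lambda\le L^2$. The Gegenbauer row assumes $r=O(\sqrt L)$. The last row assumes $r/\sqrt L\to\infty$, although a large constant suffices in its first entry.}\label{tab}
\begin{tabular}{lccc}
\toprule
&$d=o(L)$&$d=cL$&$d/L\to\infty$\\
\midrule
Classical Fourier bound~\cite{AKM17}&$L$&$L$&$L$\\
Gegenbauer bound~\cite{HZA22}&$d\log(L/d)$&$\Theta(L)$&$\Theta(d)$\\
Best possible zonal map (this work)&$\frac d2\log(L/d)$&$\frac c2\log(1+\frac2c)\,L$&$L$\\
\bottomrule
\end{tabular}
\end{table}

\section{Combining with Dimensionality Reduction}

Gegenbauer features applied after a JL transform $\bS$ depend on $\norm{\bS x}$, so they are not zonal in $x$. They do form a sketched map. The next theorem allows any computation at all on each sketch.

\begin{theorem}[Lower bound for sketched maps]\label{thm:sketch}
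For every $\eta\in(0,1)$ there is $C$ such that, if $1\le k<d$, $\lambda\ge1$ and $N\ge C$, then every $(C\sqrt L,L^{17})$-oblivious $k$-sketched map for the Gaussian kernel has
\[
m\ge L^{-C}\exp\big(H_d(\Lambda)-H_k(\Lambda)\big),\qquad\Lambda=(1-\eta)L.
\]
\end{theorem}
The proof, in Appendix~\ref{app:sketch}, uses random lines in place of circles. For a single sketch and $d\ge L^2$, the theorem forces $k=\Omega(L^2/\log L)$. This is far outside the range $k=o(L)$ in which the Gegenbauer bound is subpolynomial. Using many smaller sketches does not help either.

\begin{corollary}[Cost of a two-stage scheme]\label{cor:jl}
In Theorem~\ref{thm:sketch}, suppose also that each $f_j$ is a scalar multiple of a $(C\sqrt L,CL)$-oblivious zonal map for the Gaussian kernel on $\RR^k$. Then, for $C=C(\eta)$ large enough, these maps have at least $L^{-C}\exp H_d(\Lambda)$ directions in total.
\end{corollary}
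\begin{proof}
Each $f_j$ has $\Omega(e^{H_k(\Lambda)}/L)$ directions. This follows from Theorem~\ref{thm:gauss} and \eqref{eq:H} if $k\ge3$, and is trivial if $k\le2$. Multiply by the bound of Theorem~\ref{thm:sketch}.
\end{proof}

\section{Conclusion}
On data of small statistical dimension, the low-dimensional bound of~\cite{HZA22} can be lowered to its square root and freed of the radius, and no zonal map has a better exponent. In high dimension, neither new nonlinearities nor black-box dimensionality reduction improve on $(n/\lambda)^{1-o(1)}$. Our lower bounds concern maps that concatenate their blocks, and do not cover further layers that mix the blocks. We have not determined the exact exponent for every smaller radius. We have also shown Theorem~\ref{thm:sketch} to be tight only when $H_k(L)=o(H_d(L))$, where Fourier features attain it.

\appendix

\section{Zonal Features on a Great Circle}\label{app:lem}

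\begin{proof}[Proof of Lemma~\ref{lem:id}]
Let $g(t)=\int_0^tf$ and $b(\rho)=\frac1{2\pi}\int_0^{2\pi}g(\rho\cos\theta)\cos(\ell\theta)\,d\theta$. Integration by parts in $\theta$ gives
\[
b(\rho)=\frac{\rho}{2\pi\ell}\int_0^{2\pi}f(\rho\cos\theta)\sin\theta\sin(\ell\theta)\,d\theta=\frac\rho{2\ell}\big(a_{\ell-1}(\rho^2)-a_{\ell+1}(\rho^2)\big).
\]
Since $g(\rho\cos\theta)=\int_0^\rho f(t\cos\theta)\cos\theta\,dt$, Fubini's theorem also gives
\[
b(\rho)=\frac12\int_0^\rho\big(a_{\ell-1}(t^2)+a_{\ell+1}(t^2)\big)\,dt.
\]
Hence $\norm{b(\rho)}^2=\int_0^\rho2\inner{b,b'}=\frac1{4\ell}\int_0^{\rho^2}(\norm{a_{\ell-1}}^2-\norm{a_{\ell+1}}^2)$. Substitute the first formula with $\rho=\sqrt y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:naz}]
Write $y_j=\sin^2\varphi_j$, so that $\varphi_j(U)$ is the spherical distance from $w_j$ to $U^\perp\cap\Sph^{d-1}$. Almost surely $0<\varphi_j<\pi/2$, and $w_j=e\sin\varphi_j+e'\cos\varphi_j$ for unique unit vectors $e\in U$ and $e'\in U^\perp$. For $0<t<\varphi_j$, let $\bO$ be the rotation by angle $t$ in the plane of $e,e'$ that moves $w_j$ towards $e'$. Put $U_{j,t}=\bO^{-1}U$. The rotation moves each unit vector by an angle of at most $t$, so
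\[
\varphi_i(U_{j,t})\ge\varphi_i(U)-t\quad\text{for all $i$, with equality for $i=j$.}
\]
The map $U\mapsto U_{j,t}$ commutes with the orthogonal transformations that fix $w_j$, and these act transitively on each level set of $\varphi_j$. It therefore carries the law of $U$ given $\varphi_j=\varphi$ to the law of $U$ given $\varphi_j=\varphi-t$.

Put $\widetilde F_j(\varphi)=F_j(\sin^2\varphi)$ on $[0,\pi/2]$ and $\widetilde F_j(\varphi)=0$ for $\varphi<0$. These functions are nondecreasing. Differentiating $\exp(-\sum_i\widetilde F_i(\varphi_i-t))$ in $t$ gives
\[
1-e^{-F(U)}=\sum_j\int_0^{\varphi_j}\widetilde F_j'(\varphi_j-t)\,e^{-\sum_i\widetilde F_i(\varphi_i-t)}\,dt\ge\sum_j\int_0^{\varphi_j}\widetilde F_j'(\varphi_j-t)\,e^{-F(U_{j,t})}\,dt.
\]
Let $\chi_j(y)=\E[e^{-F}\mid y_j=y]$. Conditioning the $j$-th term on $y_j$, we get
\[
\E[1-e^{-F}]\ge\sum_j\E\int_0^{y_j}F_j'(y)\chi_j(y)\,dy=\sum_j\int_0^1F_j'(y)\chi_j(y)\Pr[y_j>y]\,dy.
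\]
Finally, $\Pr[y_j>y]=(1-y)^{(d-2)/2}$, which is $\frac{2(1-y)}{d-2}$ times the density of $y_j$.
\end{proof}

\section{Lower Bound for Zonal Maps}\label{app:main}

We first fix the randomness of the map and amplify its success probability.

\begin{lemma}[Fixing the map]\label{lem:fix}
Let $(x_1,\dots,x_p)$ be a random tuple with kernel matrix $\K$, and let $M$ be a positive integer with $pM\le n$. Suppose that a random map succeeds with probability at least $1/2$ on each dataset of $n$ points taken from $M$ possible values of the tuple. Then some realization $z$ of the map satisfies the following, with probability at least $1-1/M$ over the tuple. For all $v\in\mathbb C^p$,
\begin{equation}\label{eq:test}
\tfrac12v^*\K v-\lambda'\norm v^2\le\Big\|\sum_iv_iz(x_i)\Big\|^2\le2v^*\K v+\lambda'\norm v^2,\qquad\lambda'=\frac{2pM}N.
\end{equation}
\end{lemma}
\begin{proof}
Draw $M$ independent tuples, repeat each point $c=\lfloor n/(pM)\rfloor\ge n/(2pM)$ times, and pad with further copies to reach $n$ points. By Fubini's theorem, some realization succeeds on this dataset with probability at least $1/2$. Testing \eqref{eq:spec} with weight $v_i/c$ on each of the $c$ copies of $x_i$ shows that success implies \eqref{eq:test} for all $M$ tuples. By independence, \eqref{eq:test} has probability at least $2^{-1/M}\ge1-1/M$.
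\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose an integer $M=M(\eta)\ge6$ such that $\sigma=M^{-1/2}$ satisfies
\begin{equation}\label{eq:M}
e^{9\sigma}(1+\eta+24\sigma)\le1+2\eta.
\end{equation}
Below, $o(1)$ denotes a quantity that tends to zero as $C\to\infty$, uniformly in everything except $\eta$. We abbreviate $\psi(\beta)$ to $\psi$. Put $p=\lfloor N/M\rfloor$. We may assume $m\le p$, since otherwise $m\ge N/M$.

\paragraph{Hard datasets.}
The tuple consists of $p$ independent uniform points on the unit circle $\{x_\theta\}$ of a uniformly random plane $U$. Note that $pM\le N\le n$.

Write $\kappa(\cos\theta)=\sum_{\ell\in\mathbb Z}c_\ell e^{\ii\ell\theta}$. Then $c_\ell=c_{-\ell}\ge0$ and $\sum_\ell c_\ell e^{\beta\ell}=e^\psi$. An exact feature map $\Phi$ of the kernel expands as $\Phi(x_\theta)=\sum_\ell\Phi_\ell e^{\ii\ell\theta}$, with orthogonal $\Phi_\ell$ and $\norm{\Phi_\ell}^2=c_\ell$. Convexity gives $\psi\le\beta\mu$. So for $q=\mu+(L+1)/\beta$,
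\[
\sum_{|\ell|>q}c_\ell\le2e^{\psi-\beta q}\le1/N.
\]
Thus, for $n$ points on $M$ great circles, all exact feature vectors lie within squared distance $1/N$ of a subspace of dimension at most $M(2q+1)$. The remaining eigenvalues of $\K$ sum to at most $n/N=\lambda$, so $s_\lambda\le M(2q+1)+1\le C(\mu+L/\beta)$. Lemma~\ref{lem:fix} now provides a fixed map $z$, with $\lambda'\le2$.

We suppress the argument $\norm x=1$ of $f_j$. When \eqref{eq:test} holds, $\norm{z(x_i)}\le2$ for all $i$. We may therefore set $f_j$ to zero wherever $\norm{f_j}>2$, without lowering the probability of \eqref{eq:test}. Then $\norm z^2\le4m$ everywhere on the sphere. Call $U$ \emph{good} if \eqref{eq:test} has conditional probability at least $1/2$ given $U$. By Markov's inequality, $U$ is good with probability at least $1-2/M$.

\paragraph{Fourier energies on a good circle.}
Let $a_{j,\ell}$ be the functions of Lemma~\ref{lem:id} for $f_j$, and put $y_j=\norm{\bP_Uw_j}^2$. The $\ell$-th Fourier coefficient $z_\ell$ of $\theta\mapsto z(x_\theta)$ has squared norm $A_\ell=\sum_j\norm{a_{j,\ell}(y_j)}^2$. We claim that, for good $U$ and all $\ell$,
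\begin{equation}\label{eq:energy}
c_\ell/4-400/p\le A_\ell\le4c_\ell+400/p.
\end{equation}
The set of angles where $\norm{z(x_\theta)}>2$ is missed by $p$ uniform samples with probability at least $1/2$. Its normalized measure is therefore at most $1/p$. Setting $z$ to zero on this set gives a function bounded by $2$, whose coefficient $z_\ell'$ satisfies $\norm{z_\ell-z_\ell'}\le2\sqrt m/p\le2/\sqrt p$.

Fix $\ell$. For the sampled angles $\theta_i$, put $v_i=e^{-\ii\ell\theta_i}/p$. Let $\widehat z$ and $\widehat\Phi$ be the $v$-weighted sums of this bounded function and of $\Phi$. They have means $z'_\ell$ and $\Phi_\ell$, and variances at most $4/p$ and $1/p$. By Chebyshev's inequality, with probability at least $7/9$,
\[
\norm{\widehat z-z_\ell}\le8/\sqrt p,\qquad\|\widehat\Phi-\Phi_\ell\|\le3/\sqrt p.
\]
Some sample satisfies these bounds together with \eqref{eq:test}. For that sample, $\widehat z=\sum_iv_iz(x_i)$ and $\|\widehat\Phi\|^2=v^*\K v$. Since $\norm v^2=1/p$, we obtain $\sqrt{A_\ell}\le\sqrt{2c_\ell}+14/\sqrt p$ and $\sqrt{c_\ell}\le\sqrt{2A_\ell}+17/\sqrt p$. Squaring proves \eqref{eq:energy}.

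\paragraph{A rapidly growing sum.}
Put $Q_0=(1-\eta)\mu$, $Q=(1+\eta)\mu$ and $\Lambda_0=Q_0\tanh(\beta/2)$. Define the bounded nondecreasing weights
\[
\omega_\ell=\one_{\{\ell>Q_0\}}\,\frac{e^{\beta\min(\ell,Q)-\psi}}{\sinh\beta},
\]
and the functions
\[
G_j(y)=\int_0^y\sum_{\ell\ge0}(\omega_{\ell+1}-\omega_{\ell-1})\norm{a_{j,\ell}(t)}^2dt
=y\sum_{\ell\ge1}\frac{\omega_\ell}\ell\norm{a_{j,\ell-1}(y)-a_{j,\ell+1}(y)}^2.
\]
The equality is Lemma~\ref{lem:id} summed with weights $\omega_\ell$. The sums converge absolutely by Parseval's identity. We write $G_j'$ for the integrand, which is nonnegative and bounded. Put
\[
D=\sum_jG_j'(y_j)=\sum_{\ell\ge0}(\omega_{\ell+1}-\omega_{\ell-1})A_\ell,\qquad W=\Lambda_0\sum_j\frac{G_j(y_j)}{y_j}.
\]
We claim that, for good $U$,
\begin{equation}\label{eq:DW}
D\ge1/4,\qquad W\le9,\qquad W\le(1+\eta)D.
\end{equation}

The numbers $\pi_\ell=c_\ell e^{\beta\ell-\psi}$ form a probability distribution on $\mathbb Z$ with mean $\mu$ and variance $\psi''(\beta)$. By \eqref{eq:hyp} and Chebyshev's inequality, it gives mass $1-o(1)$ to $(Q_0,Q-1]$. On this interval, $\omega_{\ell+1}-\omega_{\ell-1}\ge2e^{\beta\ell-\psi}$. So \eqref{eq:energy} and \eqref{eq:hyp} give
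\[
D\ge\tfrac12-o(1)-O\big(\mu e^{\beta Q-\psi}/p\big)=\tfrac12-o(1).
\]
Next, $\norm{a-a'}^2\le(1+e^{-\beta})\norm a^2+(1+e^\beta)\norm{a'}^2$ gives $W\le\sum_{\ell\ge0}\nu_\ell A_\ell$, where
\[
\nu_\ell=\Lambda_0\Big[(1+e^{-\beta})\frac{\omega_{\ell+1}}{\ell+1}+(1+e^\beta)\frac{\omega_{\ell-1}}{\ell-1}\Big]
\]
and terms with zero numerator are omitted. These coefficients satisfy
\begin{equation}\label{eq:nu}
\nu_\ell\le\omega_{\ell+1}-\omega_{\ell-1}\ \ \text{if }\ell\le Q-1,\qquad
\nu_\ell\le2e^{\beta\ell-\psi},\qquad
\nu_\ell\le\frac{6\mu e^{\beta Q-\psi}}{\ell+1}.
\end{equation}
Indeed, all denominators that occur exceed $Q_0$. For the first bound, $\omega_{\ell-1}$ is either $0$ or $e^{-2\beta}\omega_{\ell+1}$, and $\tanh(\beta/2)(1+e^{-\beta})=1-e^{-\beta}$. The other two use $\tanh(\beta/2)(2+2\cosh\beta)=2\sinh\beta$, and the last also uses $\ell+1\le3(\ell-1)$ for $\ell\ge2$.

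By \eqref{eq:energy}, $A_\ell\le4c_\ell+\min(400/p,A_\ell)$. Splitting the sum at $\ell=p^2$ and using $\sum_\ell A_\ell\le4m\le4p$, we find
\[
\sum_{\ell\ge0}\frac{\min(400/p,A_\ell)}{\ell+1}=O(L/p).
\]
The last bound in \eqref{eq:nu} and \eqref{eq:hyp} then give $\sum_\ell\nu_\ell\min(400/p,A_\ell)=O(M/L)=o(1)$. The other two bounds give $W\le8+o(1)$ and $W\le D+8\sum_{\ell>Q-1}\pi_\ell+o(1)=D+o(1)$. This proves \eqref{eq:DW}.

\paragraph{Final bound.}
Put $b=(d-2)/2$ and define $Y\in(0,1)$ by $(1-Y)^b=1/(Mm)$. Let $\mathcal E$ be the event that $U$ is good and all $y_j\le Y$. By a union bound, $\Pr[\mathcal E]\ge1-3\sigma^2\ge1/2$. Hence $\bar D=\E[D\one_{\mathcal E}]\ge1/8$.

Apply Lemma~\ref{lem:naz} to $F_j=\sigma\Lambda_0G_j/Y$. On $\mathcal E$ we have $F\le\sigma W$. Restrict the left side to $\mathcal E$, and use $1-e^{-F}\le\min(F,1)$ on the right. With \eqref{eq:DW}, this gives
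\[
e^{-9\sigma}\,\sigma\Lambda_0\frac{1-Y}Y\,\bar D\le b\big(\sigma(1+\eta)\bar D+3\sigma^2\big).
\]
By \eqref{eq:M}, $\frac Y{1-Y}\ge\frac{\Lambda_0}{(1+2\eta)b}\ge\frac{(1-3\eta)\mu\tanh(\beta/2)}b$. Since $Mm=(1+\frac Y{1-Y})^b$, the theorem follows.
\end{proof}

\section{Polynomial and Gaussian Kernels}\label{app:apps}
In each proof we apply Theorem~\ref{thm:main} with a small $\eta$, and rename $\eta$ at the end. The minimum with $N$ can be dropped because $H_{d-2}(t)\le t$.

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Here $\psi=q\log\cosh\beta\ge q(\beta-\log2)$, $\mu=q\tanh\beta$ and $\psi''\le q$. Take $\beta=\eta^{-1/2}$. Then $(1+\eta)\beta\mu-\psi\le q(\sqrt\eta+\log2)\le q$, so \eqref{eq:hyp} holds for large $q$ and $N\ge3^q$. Also $\mu+L/\beta=O(L)$. Finally, $\mu\tanh(\beta/2)=q(1-1/\cosh\beta)$, and $1/\cosh\beta\to0$ as $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
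After rescaling the sphere of radius $r$ to the unit sphere, the Gaussian kernel has $\kappa(t)=e^{r^2(t-1)}$. Thus
\[
\mu=r^2\sinh\beta,\qquad\psi''=r^2\cosh\beta,\qquad\psi=r^2(\cosh\beta-1)=\mu\tanh(\beta/2).
\]
Take $\beta=\eta$, and choose $r$ so that $\psi=(1-4\eta)L$. Then $r^2$, $\mu$ and $\psi''$ are $\Theta_\eta(L)$. Since $\beta\coth(\beta/2)\le2+\beta^2/6$,
\[
(1+\eta)\beta\mu-\psi\le(1+3\eta)\psi\le(1-\eta)L.
\]
So \eqref{eq:hyp} holds for large $N$, and Theorem~\ref{thm:main} gives $m\ge C^{-1}\exp H_{d-2}((1-7\eta)L)$.

For fixed $r$, choose $\beta$ so that $\psi=(1-2\eta)L/\log L$. As $N\to\infty$ we have $\beta\sim\log L$ and $\mu\sim\psi''\sim\psi$. Hence $(1+\eta)\beta\mu\le(1-\eta/2)L$ for large $N$, and \eqref{eq:hyp} holds again.
\end{proof}

\section{Matching Upper Bound for the Gaussian Kernel}\label{app:upper}

Fix a dataset with $s_\lambda\le s$ and put $\zeta(w)=(e^{\ii\inner{w,x_i}})_{i\in[n]}$, so that $\K=\int\zeta\zeta^*\gamma$. The ridge leverage function
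\[
\tau(w)=\zeta(w)^*(\K+\lambda\I)^{-1}\zeta(w)
\]
satisfies $\tau\le N$ and $\int\tau\gamma=s_\lambda$.

\begin{lemma}[Leverage is submultiplicative]\label{lem:sub}
There is a function $B\ge1$ with $\int B\gamma\le s+1$ such that $\tau\big((w+w')/\sqrt2\big)\le B(w)B(w')$ for all $w,w'$.
\end{lemma}
\begin{proof}
Let $\K'$ and $\tau'$ be the kernel matrix and leverage function of the points $x_i/\sqrt2$. Let $\D_w$ be the diagonal unitary matrix with diagonal $\zeta(w/\sqrt2)$. Then $\K=\E_{w\sim\gamma}[\D_w\K'\D_w^*]$. The function $\A\mapsto\trace(\A(\A+\lambda\I)^{-1})$ is concave and unitarily invariant, so $\int\tau'\gamma\le s$.

For $\A\succ0$, the relation $aa^*\preceq c\A$ is equivalent to $a^*\A^{-1}a\le c$. Apply this to $\zeta(w/\sqrt2)$ and $\K'+\lambda\I$, and conjugate by $\D_{w'}$. For $\zeta=\zeta((w+w')/\sqrt2)$ we get
\[
\zeta\zeta^*\preceq\tau'(w)\,(\D_{w'}\K'\D_{w'}^*+\lambda\I).
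\]
Exchanging $w$ and $w'$ here and averaging over $w\sim\gamma$ gives $\D_{w'}\K'\D_{w'}^*\preceq\tau'(w')(\K+\lambda\I)$. Substituting back, $\zeta\zeta^*\preceq\tau'(w)(1+\tau'(w'))(\K+\lambda\I)$. Take $B=1+\tau'$.
\end{proof}

Put $\alpha=\varepsilon\delta/24$, so that $J=\log((s+1)^2/\alpha)$. Let $h_0=\frac d2\log(2\pi e)$ be the entropy of $\gamma$.

\begin{lemma}[The leverage density is flat]\label{lem:flat}
The sets $S_+=\{\tau\gamma>e^{-h_0+\Delta}\}$ and $S_-=\{\tau\gamma<e^{-h_0-\Delta}\}$ satisfy $\int_{S_\pm}\tau\gamma<\alpha$.
\end{lemma}
\begin{proof}
Let $S$ be any Borel set with $a=\int_S\tau\gamma\ge\alpha$. Let $Y$ have density $\tau\gamma\one_S/a$, and let $g\sim\gamma$ be independent of it. Put $W=(Y+g)/\sqrt2$ and $W'=(Y-g)/\sqrt2$. All the densities involved are at most a constant times a Gaussian density, so all entropies are finite.

By Lemma~\ref{lem:sub}, the density of $(W,W')$ is at most $B(w)\gamma(w)B(w')\gamma(w')/a$. This is at most $e^J$ times a product of probability densities. Mutual information is the least relative entropy to a product measure, so
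\[
J\ge I(W;W')=2h(W)-h(Y)-h_0.
\]
By \eqref{eq:epi}, $e^{2h(W)/d}\ge\frac12(e^{2h(Y)/d}+e^{2h_0/d})$. Hence $e^{J/d}\ge\cosh((h(Y)-h_0)/d)$. Since $\log\cosh x\ge\sqrt{1+x^2}-1$,
\[
|h(Y)-h_0|\le\sqrt{2dJ+J^2}\le\Delta-J.
\]
If $S=S_+$, the density of $Y$ exceeds $e^{-h_0+\Delta}/s$ on $S$, so $h(Y)<h_0-\Delta+J$. If $S=S_-$, the density is below $e^{-h_0-\Delta}/\alpha$, so $h(Y)>h_0+\Delta-J$. Both are contradictions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Call $w$ \emph{regular} if $w\notin S_+\cup S_-$. For regular $w$ we have $N\gamma(w)\ge e^{-h_0-\Delta}$, which is equivalent to $\norm w\le R$. Also $V\le(2\pi eR^2/d)^{d/2}$, so for regular $w$,
\[
V\tau(w)\gamma(w)\le e^{H_d(L+\Delta)+\Delta}\le T,\qquad\text{where }T=e^{H_d(L)+2\Delta}.
\]
Let $\A_j=V\gamma(w_j)(\K+\lambda\I)^{-1/2}\zeta(w_j)\zeta(w_j)^*(\K+\lambda\I)^{-1/2}$. This matrix has rank one and trace $V\tau(w_j)\gamma(w_j)$. Split $\frac1m\sum_j\A_j$ into the terms with regular $w_j$ and the rest.

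By Lemma~\ref{lem:flat}, the rest has expected trace at most $2\alpha$. So its norm is at most $4\alpha/\delta=\varepsilon/6$ with probability at least $1-\delta/2$. All regular points lie in the sampling ball, so the mean of the regular part differs from $\K(\K+\lambda\I)^{-1}$ by at most $2\alpha\le\varepsilon/12$ in norm. The variance of the regular part in Frobenius norm is at most $Ts/m$. Our choice of $m$ gives $m\ge Te^{2J}\ge32Ts/(\varepsilon^2\delta)$. By Chebyshev's inequality, the regular part is within $\varepsilon/4$ of its mean with probability at least $1-\delta/2$.

Taking real parts does not increase the operator norm. Thus, with probability at least $1-\delta$,
\[
\norm{(\K+\lambda\I)^{-1/2}(\Z^\top\Z-\K)(\K+\lambda\I)^{-1/2}}_{\rm op}\le\varepsilon/2,
\]
which implies \eqref{eq:spec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For each fixed $d_0$, eventually $H_d(L)\ge H_{d_0}(L)\sim\frac{d_0}2\log L$. Hence $\log L=o(H_d(L))$, which proves the last assertion. Theorem~\ref{thm:gauss}, \eqref{eq:H} and concavity give, for every fixed $\eta$,
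\[
\log m^\star\ge(1-2/d)(1-\eta)H_d(L)-\log C.
\]
For the upper bound, pass to a subsequence on which $d/L$ is bounded or tends to infinity. In the first case $d=O(H_d(L))$ and $J=o(H_d(L))$, so Theorem~\ref{thm:upper} with $\varepsilon=\delta=1/2$ suffices. In the second case $H_d(L)\sim L$, and we use classical Fourier features. Their summands have trace $\tau\le N$, so the Chebyshev bound above shows that $O(Ns)$ of them suffice.
\end{proof}

\section{Lower Bound for Sketched Maps}\label{app:sketch}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
It suffices to prove the bound for $\eta<1/20$ with $\Lambda=(1-7\eta)L$. Implied constants depend only on $\eta$, and $N$ is large. We may assume $m\le N$. We may also assume $k\le L^2$, since $H_d(\Lambda)-H_k(\Lambda)\le\Lambda^2/k$.

\paragraph{A test vector.}
Put $T=\sqrt{2(1-\eta)L}$. For $u\in\RR^d$ define $\phi_u\in L^2(\gamma)$ by $\phi_u(g)=e^{-(\inner{g,u}-T)^2/(4\eta)}$. With $\rho=\norm u$, a Gaussian integral gives
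\[
\norm{\phi_u}^2=G(\rho),\qquad\text{where }G(\rho)=\sqrt{\frac\eta{\rho^2+\eta}}\;e^{-T^2/(2(\rho^2+\eta))}.
\]
For $1\le\rho\le1+\eta$, direct differentiation and this formula give
\begin{equation}\label{eq:G}
\Omega(N^{\eta-1})\le G\le1,\qquad2\Lambda+2\eta L\le\rho G'/G\le2L.
\end{equation}
Under the density $\phi_u^2\gamma/G$, the vector $g$ is Gaussian with mean of norm $O(\sqrt L)$ and covariance at most $\I$. So the derivative of $\phi_u$ with respect to $u$, in any unit direction, has norm $O(L\sqrt G)$. Moreover, $G$ changes by a factor $1+O(L^{-2})$ over a distance $L^{-3}$. Thus
\begin{equation}\label{eq:near}
\norm{\phi_u-\phi_{u'}}^2=O(L^{-4}G(\rho))\qquad\text{if }\norm{u-u'}\le L^{-3}.
\end{equation}

Let $t_i=i/L$ and $v_i=L^{-1}\sqrt{\eta/\pi}\,e^{-\eta t_i^2-\ii Tt_i}$. By Poisson summation,
\[
\sum_{i\in\mathbb Z}v_ie^{\ii t_ix}=\sum_{l\in\mathbb Z}e^{-(x-T-2\pi Ll)^2/(4\eta)}.
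\]
From now on keep only the $O(L^{3/2})$ indices with $|t_i|\le\sqrt{L/\eta}$. The discarded terms contribute $O(1/N)$, and so do the terms $l\ne0$ when $|x|\le L$. Also $\norm v_1=O(1)$, and $\Pr[|\inner{g,u}|>L]\le2e^{-L^2/8}$ for $\norm u\le2$. For such $u$, therefore,
\begin{equation}\label{eq:disc}
\Big\|\sum_iv_ie^{\ii\inner{g,t_iu}}-\phi_u\Big\|_{L^2(\gamma)}=O(1/N).
\end{equation}
The squared norm of this sum is $v^*\K v$ for the points $t_iu$.

\paragraph{Hard datasets.}
Fix a smooth nonzero function $\omega\ge0$ supported in $[1,1+\eta]$. Draw $u$ with density $\pi(u)\propto\omega(\norm u)\norm u^{-d}$. The law of $\rho=\norm u$ then does not depend on $d$. Put $u'=u+L^{-4}\xi$ with an independent $\xi\sim\mathcal N(0,\I/d)$. The tuple consists of all points $t_iu$ and $t_iu'$. If $\norm\xi>L$, which has probability $e^{-\Omega(L^2)}$, we use $u$ in place of $u'$ in the tuple.

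Let $M=\lceil L^{15}\rceil$. A dataset taken from $M$ tuples has radius $O(\sqrt L)$ and at most $L^{17}$ distinct points, so $s_\lambda\le L^{17}$. Fix the map given by Lemma~\ref{lem:fix}. The event $\mathcal S$ that \eqref{eq:test} holds and $\norm\xi\le L$ has probability at least $1-2/M$.

Let $\bP_j$ be an orthogonal projection of rank $k$ whose range contains the row space of $\bS_j$. Let $F_j(u)$ be $\norm{\sum_iv_if_j(t_i\bS_ju)}^2$, clipped to the interval $[N^{-3},3]$. It depends only on $\bP_ju$. Apply \eqref{eq:test} to the vectors $(v,0)$, $(0,v)$ and $(v,-v)$, and use \eqref{eq:G}--\eqref{eq:disc}. The additive errors, including those from clipping, are $O(L^{17}/N)=o(L^{-4}G)$, and clipping does not increase differences of square roots. So on $\mathcal S$, with $G=G(\rho)$,
\begin{equation}\label{eq:stable}
\sum_jF_j(u),\ \sum_jF_j(u')\in[G/3,3G],\qquad\sum_j\Big(\sqrt{F_j(u)}-\sqrt{F_j(u')}\Big)^2=O(L^{-4}G).
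\end{equation}

\paragraph{Smoothing.}
Put $\widehat F_j(u)=\exp\E_\xi\log F_j(u+L^{-4}\xi)$ and $\widehat F=\sum_j\widehat F_j$. Each $\widehat F_j$ is smooth and depends only on $\bP_ju$. Since $|\log F_j|\le3L$, differentiating the Gaussian density gives
\begin{equation}\label{eq:lip}
\|\nabla\log\widehat F_j\|\le3L^5\sqrt d.
\end{equation}
Call $u$ \emph{good} if $\Pr[\mathcal S\mid u]\ge1-L^{-2}$. Then $u$ is good with probability at least $1-2L^{-13}$. We claim that
\begin{equation}\label{eq:hat}
G/4\le\widehat F(u)\le4G\qquad\text{for good }u.
\end{equation}
Let $\E'$ denote expectation over $\xi$ conditioned on $\mathcal S$. Replacing $\E_\xi$ by $\E'$ changes $\log\widehat F_j$ by at most $6/L$. The upper bound now follows from Jensen's inequality and \eqref{eq:stable}.

For the lower bound, put $a_j=F_j(u)$, $a_j'=F_j(u')$ and $A=\sum_ja_j$. For $a,a'\in[N^{-3},3]$ we have
\[
a\log(a/a')\le8L\sqrt a\,\big|\sqrt a-\sqrt{a'}\big|.
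\]
To see this, use $\log x\le2(\sqrt x-1)$ if $a'\ge a/4$, and $\log(a/a')\le4L$ otherwise. By Cauchy--Schwarz and \eqref{eq:stable}, $\sum_ja_j\log(a_j/a_j')\le O(A/L)$ on $\mathcal S$. Jensen's inequality with weights $a_j/A$ gives
\[
\sum_je^{\E'\log a_j'}\ge A\exp\Big(-\E'\sum_j\frac{a_j}A\log\frac{a_j}{a_j'}\Big)\ge Ae^{-O(1/L)},
\]
which proves \eqref{eq:hat}.

\paragraph{Integration by parts.}
Put $y_j=\norm{\bP_ju}^2/\rho^2$ and $y_*=\max_jy_j$. For $t=\lceil L\rceil$, the Beta moments give $\E(dy_j)^t=\prod_{i<t}\frac{d(k+2i)}{d+2i}\le(k+2t)^t$. Hence
\begin{equation}\label{eq:ymax}
\big(\E(dy_*)^2\big)^{1/2}\le m^{1/t}(k+2t)=O(L^2).
\end{equation}
Define $D(u)=\max\{\widehat F(u),5G(\rho)\}$, $p_j=\widehat F_j/D$ and $V_j=(\I-\bP_j)u$. Then $\sum_jp_j\le1$ everywhere, and $\sum_jp_j\ge1/20$ for good $u$. The vector field $\pi p_jV_j$ is Lipschitz and compactly supported, so its divergence integrates to zero. We have $\operatorname{div}V_j=d-k$, $\inner{V_j,\nabla\widehat F_j}=0$ and $\inner{V_j,\nabla\rho}=(1-y_j)\rho$. Therefore
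\[
\E\sum_jp_j\Big(dy_j-k+(1-y_j)\frac{\rho\,\omega'(\rho)}{\omega(\rho)}-\inner{V_j,\nabla\log D}\Big)=0.
\]
The terms containing $\omega'$ contribute $O(1)$. Near a good $u$ we have $D=5G$, so \eqref{eq:G} gives $\inner{V_j,\nabla\log D}\ge(2\Lambda+2\eta L)(1-y_j)$.

At almost every other $u$, the gradient $\nabla\log D$ is either $\nabla\log G$ or a convex combination of the vectors $\nabla\log\widehat F_i$. The $i$-th of these lies in the range of $\bP_i$, and $\norm{\bP_iV_j}\le\norm{\bP_iu}+\norm{\bP_ju}\le4\sqrt{y_*}$. By \eqref{eq:lip}, $|\inner{V_j,\nabla\log D}|=O(L+L^5\sqrt{dy_*})$. By Cauchy--Schwarz and \eqref{eq:ymax}, the expectation of this bound over the points that are not good is $O(L^6\cdot L^{-13/2})$. Altogether, for some $C_0=C_0(\eta)$,
\begin{equation}\label{eq:stein}
\E\sum_jp_j\,\chi(y_j)\ge-C_0,\qquad\text{where }\chi(y)=dy-k-(2\Lambda+2\eta L)(1-y).
\end{equation}

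\paragraph{Final bound.}
Let $y_0=\frac{k+2\Lambda}{d+2\Lambda}$ and $C_1=20(C_0+1)/\eta$. If $L(1-y_0)\le C_1$, the theorem is trivial, because
\[
H_d(\Lambda)-H_k(\Lambda)=\int_0^\Lambda\frac{2t(d-k)}{(d+2t)(k+2t)}\,dt\le\Lambda(1-y_0)\log(1+2\Lambda)=O(\log L).
\]
Otherwise, for $y\le y_0$ we have $\chi(y)\le\chi(y_0)=-2\eta L(1-y_0)\le-2\eta C_1$. For every $y\in[0,1]$ we have $\chi(y)\le dy$.

Suppose $\Pr[y_*\ge y_0]\le1/4$. Then with probability at least $1/2$, the point $u$ is good and $y_*<y_0$. So \eqref{eq:stein} gives
\[
\E\big[dy_*\one_{\{y_*\ge y_0\}}\big]\ge\eta C_1/20-C_0=1.
\]
By Cauchy--Schwarz and \eqref{eq:ymax}, $\Pr[y_*\ge y_0]=\Omega(L^{-4})$. This conclusion also holds when the probability exceeds $1/4$. On the other hand, \eqref{eq:DG} with $t=y_0$ and a union bound give
\[
\Pr[y_*\ge y_0]\le m\,e^{H_k(\Lambda)-H_d(\Lambda)}.
\]
Comparing the two estimates proves the theorem.
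\end{proof}

\end{document}
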